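# Linear Dynamics Meets Controlled Linear MDPs: Optimal Policies Can Be Uncomputable, Near-Optimal Ones Can Be Learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operator of a well-modeled plant can often influence its environment as well. We study a known linear system coupled, through a quadratic cost, with a linear Markov decision process (MDP). A continuous input drives the system, and an action from a finite set drives the MDP. Without the action, the optimal policy has a closed form. With it, no such formula exists in general: for one fixed stable plant of dimension 12 and one fixed finite MDP, under discounted cost, no optimal policy is computable.

Near-optimal episodic control can nevertheless be learned. Assume bounded problem data, a uniformly stable Riccati feedback, and i.i.d. initial states. We obtain expected regret $\widetilde O(d^{3/2}T^{7/2}\sqrt L)$ for $d$ features, horizon $T$ and $L$ episodes, independently of the plant's dimensions. The algorithm reaches average per-step accuracy $\varepsilon$ in a number of arithmetic operations that is polynomial of degree $O(\varepsilon^{-1}\log\varepsilon^{-1})$. Under the randomized exponential time hypothesis, no algorithm achieves degree $O(\varepsilon^{-\alpha})$ with $\alpha<1$. For a fixed plant dimension, a variant attains $\sqrt L$ regret with polynomially many operations.

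## I. Introduction

A microgrid operator dispatches a battery whose physics is known, against a demand whose statistics are not. The same operator may also select a tariff or call a demand-response event, and so change how the demand evolves. The battery alone is a Linear Quadratic Regulator (LQR) problem. The demand alone can be modeled as a linear MDP. Each has an efficient solution, and one would like to solve the two together.

Al Makdah, Kosut, Sankar and Zou [1] proposed this combination. They derived a closed-form optimal policy and learned its coefficients with regret of order $\sqrt L$. Their environment, however, is a Markov process that no decision affects. This leaves open what happens when the linear MDP keeps its actions. Does a closed form survive? Can the controller still be learned, and at what computational cost?

We answer these questions for the system and cost of [1], with a finite action restored to the environment. For any fixed way of choosing the actions, the best input is a Riccati feedback plus a linear function of forecasts of the environment. The actions then shape what is being forecast. This interaction can encode an arbitrary computation. Yet the useful forecasts lie near a small polytope that can be estimated from data, which makes learning possible in any plant dimension.

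### A. Related work

*Exogenous environments.* The forecast form of quadratic control goes back to Simon [2]. The closest work is [1]. Its regret bound has smaller powers of $d$ and $T$ than ours, but it requires an action-independent environment and a nonsingular feature covariance, and it grows with the plant dimension. Later results on exogenous MDPs [3], [4] also require the unknown dynamics to be independent of the actions.

*Linear MDPs.* Optimistic least-squares value iteration is efficient for linear MDPs [5], and a refinement is nearly minimax optimal [6]. These guarantees do not cover our joint state, whose transition kernel has infinite rank. We use optimism as in [5], replay of earlier policies as in [7], [8], one transition per episode as in [9], and comparison with a uniformly random policy as in [10].

*Computability and approximation.* Undecidability is known for switched and other nonlinear systems [11], partially observed MDPs [12], and linear reachability with inputs in a union of affine subspaces [13]. In our construction the state is fully observed, the plant matrices are constant, the input is unconstrained, and the MDP enters only the cost. We know of no earlier uncomputability result in this setting. We borrow the encoding of counters by prime exponents from Minsky [14].

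Our approximation scheme uses Maurey's lemma [15], whose algorithmic use is developed in [16]. Finite-memory planning with a conditional lower bound appears in [17] for observable POMDPs. Our lower bound starts from a short probabilistically checkable proof, as in [18].

### B. Contributions

- We construct a fixed stable plant and a fixed two-action MDP for which no optimal discounted policy is computable or semialgebraic.
- Under Assumptions II.1–II.3, we give an episodic learning algorithm that keeps the plant state bounded. Its $\sqrt L$ regret bound is independent of the plant's dimensions.
- Under the same assumptions, the algorithm is an approximation scheme of degree $O(\varepsilon^{-1}\log\varepsilon^{-1})$. The power of $1/\varepsilon$ is optimal under the randomized exponential time hypothesis.
- For fixed plant dimension, a variant has $\sqrt L$ regret and a polynomial operation count. For unrestricted dimension, polynomial time and regret $\mathrm{poly}\cdot L^{1-c}$ are incompatible unless $\mathrm{NP}=\mathrm{RP}$.

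## II. Problem formulation

The plant and the environment evolve as
$$x_{t+1}=Ax_t+Bu_t,\qquad s_{t+1}\sim\mathbb P_t(\cdot\mid s_t,a_t),\tag{1}$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $s_t\in\mathcal S\subset\mathbb R^p$, and $a_t$ belongs to a finite set $\mathcal A$. The matrices $A,B$ are known. All sets and functions are Borel.

**Assumption II.1 (Linear MDP).** We have $\mathbb P_t(\cdot\mid s,a)=\phi(s,a)^{\mathsf T}\mu_t(\cdot)$, with known features $\phi\in\mathbb R^d$ and unknown signed measures $\mu_t$. Moreover, $\|\phi\|\le1$, $\|s\|\le 1$, and $\|\int f\,d\mu_t\|\le\sqrt d\,\|f\|_\infty$ for all bounded $f$. The pairs $(x_0,s_0)$ are i.i.d. across episodes, with $\|x_0\|\le1$.

Every finite MDP has such a representation, with indicator features.

**Assumption II.2 (Cost).** The stage cost is $c(x,s,u)+g(s,a)$, where $g\ge0$ is known and
$$c(x,s,u)=\begin{bmatrix}x\\ s\\ u\end{bmatrix}^{\mathsf T}P\begin{bmatrix}x\\ s\\ u\end{bmatrix},\qquad P=\begin{bmatrix}W&F&D\\ F^{\mathsf T}&M&H\\ D^{\mathsf T}&H^{\mathsf T}&R\end{bmatrix}\succeq0 .$$
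The matrix $P$ is known and $R\succ0$.

An episode incurs the stage costs at times $0,\dots,T-1$ and the terminal cost $c(x_T,s_T,0)$. A *policy* $\pi$ chooses $(a_t,u_t)$ as a function of $\mathcal F_t=(x_0,s_0,\dots,s_t)$. We call its component $\sigma=(a_t)_t$ an *action rule*. Let $J(\pi)$ be the expected cost and let $J^*=\inf_\pi J(\pi)$. Randomization does not lower $J^*$. A learner that plays $\pi^{(\ell)}$ in episode $\ell$ has regret
$$\mathcal R(L)=\mathbb E\sum_{\ell=1}^L\big(J(\pi^{(\ell)})-J^*\big).$$

As in [1], set $G_T=W$, $K_{T,x}=0$, and, for $t<T$,
$$S_t=R+B^{\mathsf T}G_{t+1}B,\qquad K_{t,x}=-S_t^{-1}(B^{\mathsf T}G_{t+1}A+D^{\mathsf T}),$$
$$K_{t,s}=-S_t^{-1}H^{\mathsf T},\qquad G_t=W+A^{\mathsf T}G_{t+1}A-K_{t,x}^{\mathsf T}S_tK_{t,x}.$$
Let $\varphi(t,i)=(A+BK_{t-1,x})\cdots(A+BK_{i,x})$, with $\varphi(i,i)=I$.

**Assumption II.3 (Uniform stability).** There are known constants $\kappa\ge1$ and $\rho\in(0,1)$ such that $\|\varphi(t,i)\|\le\kappa\rho^{t-i}$, and such that $\|B\|$, $\|P\|$, $\|R^{-1}\|$, $\|G_t\|$, $\|K_{t,x}\|$ and $g$ are at most $\kappa$.

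The same decay bound underlies the stability analysis of [1]. Matrix norms are operator norms. Below, $C$ and the constants in $O(\cdot)$ depend only on $\kappa$ and $\rho$. The notation $\widetilde O$ also hides powers of the logarithms of $d,T,L,|\mathcal A|$ and $1/\varepsilon$.

**Remark 1 (Scope).** The model contains LQR, linear MDPs with known costs, and, when $|\mathcal A|=1$, the dynamics and cost of [1]. We bound $x_0$, whereas [1] takes it Gaussian. Our upper bounds use the fact that $x_t$ and $u_t$ do not enter the kernel.

## III. Main results

We begin with the part of the closed form that survives, and show that the remaining part can be uncomputable. We then give the learning algorithm, its guarantees, and a computational lower bound.

### A. The optimal input for a given action rule

Define $X_t=F^{\mathsf T}+HK_{t,x}$ and $\Gamma_{t,t}=H$. For $i<t$, define
$$\Gamma_{t,i}=X_t\varphi(t,i+1)B,\qquad \Theta_{i,t}=-S_i^{-1}\Gamma_{t,i}^{\mathsf T}.$$
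Let $r_t=s_t^{\mathsf T}Ms_t+2s_t^{\mathsf T}X_t\varphi(t,0)x_0+g(s_t,a_t)$, omitting $g$ at $t=T$. Any input can be written as
$$u_t=K_{t,x}x_t+v_t,\qquad v_t=K_{t,s}s_t+z_t,\tag{2}$$
and we call $z_t$ the *feedforward*. Put $v_T=0$.

**Theorem III.1 (Forecast representation).** Under Assumptions II.1–II.3, the cost of every trajectory equals
$$x_0^{\mathsf T}G_0x_0+\sum_{t=0}^T\Big(r_t+\|v_t\|_{S_t}^2+2s_t^{\mathsf T}\sum_{i\le t}\Gamma_{t,i}v_i\Big).\tag{3}$$
For an action rule $\sigma$, let $z_i^\sigma=\sum_{t>i}\Theta_{i,t}\mathbb E_\sigma[s_t\mid\mathcal F_i]$. The policy with action rule $\sigma$ and feedforward $z$ has expected cost
$$J(\sigma)+\sum_{i<T}\mathbb E_\sigma\|z_i-z_i^\sigma\|_{S_i}^2,\tag{4}$$
where
$$J(\sigma)=\mathbb E_\sigma\Big[x_0^{\mathsf T}G_0x_0+\sum_{t\le T}r_t-\sum_{i<T}\|K_{i,s}s_i+z_i^\sigma\|^2_{S_i}\Big].$$

This is a form of classical certainty equivalence, proved in Appendix A. With one action it determines the optimal policy. With several actions, one must still minimize $J(\sigma)$, whose last term is concave in the forecasts.

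### B. Nonexistence of a closed form

In this subsection only, the horizon is infinite and the objective is
$$\sum_{t\ge0}2^{-t}\big(c(x_t,s_t,u_t)+g(s_t,a_t)\big).\tag{5}$$

**Theorem III.2 (Uncomputable optimal policies).** There is a single instance of (1) and (5), with rational data, such that:

1. $n=m=12$, $B=I$, $A$ is diagonal with $\|A\|<1/2$, and $P\succ0$.
2. The environment is a finite, deterministic, time-invariant MDP with two actions and a fixed initial state.
3. An optimal policy exists from every $x_0$. However, no algorithm, given a rational $x_0$, always returns an optimal first action $a_0$.

Furthermore, no map from $x_0$ to an optimal first action is semialgebraic.

The proof is in Appendix B. The actions mark a sequence of times, and the quadratic cost forces consecutive marked times to have prescribed ratios. The prime factorization of the current time then serves as the memory of a counter machine.

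The last assertion excludes formulas built from finitely many arithmetic operations and comparisons, even with arbitrary real coefficients. The theorem concerns exact optimality. The cost differences involved are very small, which leaves room for approximation.

### C. Learning by least-squares value iteration with replay

Fix $\varepsilon\in(0,1/2]$ and $L\ge2$. Put $\omega_j=(1-\rho)\rho^{j-1}$ and $\bar z=2\kappa^5/(1-\rho)$. Assumption II.3 gives
$$\|\Theta_{i,t}\|\le\bar z\,\omega_{t-i},\qquad \|S_t\|\le 2\kappa^3.\tag{6}$$
The algorithm's parameters are
$$k=\Big\lceil\frac{\log\varepsilon}{\log\rho}\Big\rceil,\quad Z=(1+2/\sqrt\varepsilon)^{dk},\quad \iota=\lceil100\log(2dTL)\rceil,\quad\lambda=T+\iota,$$
$$\delta=(|\mathcal A|Z)^{-T}(2dTL)^{-10},\qquad\beta=6\big(4+\sqrt{\log(2/\delta)}+\sqrt{\lambda d}\big).$$

Each round uses two datasets $\mathcal D_t,\mathcal D_t'$ of stage-$t$ transitions $(s^j,a^j,s_+^j)$. With $\phi^j=\phi(s^j,a^j)$, define
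$$\Lambda_t=\lambda I+\sum_{\mathcal D_t}\phi^j\phi^{j\mathsf T},\qquad \widehat{\mathbb P}_tf(s,a)=\phi(s,a)^{\mathsf T}\Lambda_t^{-1}\sum_{\mathcal D_t}\phi^jf(s_+^j).$$
Define $\Lambda'_t$ and $\widehat{\mathbb P}'_t$ from $\mathcal D'_t$ in the same way. Let $b_t(s,a)=\min\{1,\beta\|\phi(s,a)\|_{\Lambda_t^{-1}}\}$.

*Feedforward menus.* Let $\Pi_t$ be the orthogonal projection onto the range of $\sum_{\mathcal D_t'}s_+^j\phi^{j\mathsf T}$. The *atoms* at stage $i$ are $0$ and the vectors
$$\Theta_{i,t+1}\Pi_ts_+^j/\omega_{t+1-i},\qquad i\le t<\min\{i+k,T\},\quad s_+^j\text{ from }\mathcal D'_t .$$
Form all averages of $\lceil1/\varepsilon\rceil$ atoms, allowing repetition. Greedily select a maximal $\bar z\sqrt\varepsilon$-separated subset $\mathcal Z_i$ of these averages. The atoms have norm at most $\bar z$ and span at most $dk$ dimensions, so a volume comparison gives $|\mathcal Z_i|\le Z$.

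*Finite memory.* Let $\tilde c_t$ be the $t$-th summand of (3), with its inner sum restricted to $i\ge t-k$. It depends only on $(a_t,z_t)$ and the memory
$$o_t=(x_0;\ s_{t-k},\dots,s_t;\ z_{t-k},\dots,z_{t-1}),$$
where negative indices are omitted. When all $\|z_i\|\le\bar z$, we have $|\tilde c_t|\le C_1$ for a constant $C_1$, and the truncation changes the total cost by at most $CT\varepsilon$.

*Value iteration.* Put $C_0=4\kappa^3\bar z^2$ and $\bar V_t=(T-t+1)(C_0+C_1)$. Starting from $\widehat V_T=\tilde c_T$, define
$$\widehat Q_t=\tilde c_t-C_0b_t+\operatorname{clip}_{[-\bar V_{t+1},\bar V_{t+1}]}\Big(\widehat{\mathbb P}_t\widehat V_{t+1}-\bar V_0\beta\|\phi\|_{\Lambda_t^{-1}}\Big),\qquad \widehat V_t=\min_{a\in\mathcal A,\,z\in\mathcal Z_t}\widehat Q_t.\tag{7}$$
For each $(o_t,a,z)$, the operator $\widehat{\mathbb P}_t$ acts on $\widehat V_{t+1}(o_{t+1})$ as a function of $s_{t+1}$ alone.

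**Algorithm 1.** For rounds $r=1,2,\dots$, do the following, stopping as soon as $L$ episodes have been played.

1. For each $t<T$ and each $j<r$, run $\pi_j$ for $2n_j$ new episodes. Keep only their stage-$t$ transitions. Put half in $\mathcal D_t$ and half in $\mathcal D_t'$. Both datasets start empty in each round.
2. Build the menus. Let $\pi_r$ choose $(a_t,z_t)$ greedily in (7) and apply the input (2).
3. Run $\pi_r$, accumulating the episode scores $\xi=\sum_{t<T}\|\phi(s_t,a_t)\|^2_{\Lambda_t^{-1}}$. Let $n_r$ be the number of episodes needed for their sum to reach $\iota$, capped at $L$.

### D. Stability, regret and running time

**Theorem III.3 (Learning in any plant dimension).** Under Assumptions II.1–II.3, Algorithm 1 has the following properties.

1. In every episode, $\|x_t\|\le\kappa\rho^t\|x_0\|+C$ for all $t$.
2. Its regret satisfies
$$\mathcal R(L)\le\widetilde O\big(d^{3/2}T^{7/2}\sqrt L\big)+C\varepsilon TL .$$
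3. It uses $\mathrm{poly}(n,m,p,d,|\mathcal A|,T)\,L^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ arithmetic operations. Square roots and evaluations of $\phi$ and $g$ count as operations.

The proof is in Appendix C. Taking $\varepsilon=1/L$ gives $\sqrt L$ regret with no dependence on $n,m,p$. The power of $L$ is optimal, because the model contains two-armed bandits [19]. We do not claim that the powers of $d$ and $T$ are optimal.

Alternatively, $L=\widetilde O(d^3T^5/\varepsilon^2)$ episodes give average regret $O(\varepsilon)$ per step. For each fixed $\varepsilon$, the computation is then polynomial in all dimensions. For small plants, both goals can be met together.

**Corollary III.4 (Fixed plant dimension).** Under the same assumptions, a variant of Algorithm 1 has regret $\widetilde O\big(dT^{7/2}\sqrt{(d+n\log(2n))L}\big)$ and uses $\mathrm{poly}(m,p,d,|\mathcal A|,T)\,(nL)^{O(n)}$ operations.

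### E. Computational lower bound

We use the randomized exponential time hypothesis in the following form [20]: no bounded-error randomized algorithm decides 3SAT formulas with $\mathsf m$ clauses in time $2^{o(\mathsf m)}$. Time in this subsection means bit complexity.

**Theorem III.5 (The price of accuracy).** Consider explicitly given finite instances that satisfy Assumptions II.1–II.3 with $T=2$, $\kappa=2$, $\rho=1/2$, and a sufficiently large constant number of actions. Let $N$ denote the instance size. The following hold even if the learner is given the kernel.

1. Unless $\mathrm{NP}=\mathrm{RP}$, no learner runs in time $\mathrm{poly}(N,L)$ and has regret $\mathrm{poly}(N)L^{1-c}$ for a constant $c>0$.
2. Under the randomized exponential time hypothesis, for every $\alpha\in(0,1)$, no learner that is given $\varepsilon$ can choose some $L\ge1$ and achieve $\mathcal R(L)\le\varepsilon L$ in total time $(N/\varepsilon)^{O(\varepsilon^{-\alpha})}$.

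The proof is in Appendix D. Under this hypothesis, the number of samples needed is polynomial in $1/\varepsilon$, while the worst-case computation is nearly exponential in $1/\varepsilon$.

## IV. Example

Let $T=2$, and let the plant delay a scalar input by two steps, so that the quadratic cost is $u_0^2+u_1^2+(u_0-s_2)^2$. At time 1 the environment is in one of two equally likely states, and it then moves to $s_2=a_1\in\{-1,1\}$. Action $1$ is free in the first state and action $-1$ is free in the second. The other action costs $1/2$.

The best input is $u_0=\mathbb Es_2/2$, $u_1=0$, so
$$J(\sigma)=1-\tfrac12(\mathbb Es_2)^2+\mathbb Eg .$$
Taking the free actions gives $u_0=0$ and cost $1$. This design cannot be improved by changing only the inputs or only the actions. Yet taking the same action in both states gives cost $3/4$.

Actions in mutually exclusive states thus interact through an earlier input. The proof of Theorem III.5 uses this effect to enforce consistency among many local choices.

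## V. Conclusion

Restoring actions to the environment of [1] preserves the Riccati structure of the input and the possibility of $\sqrt L$ regret. It can make exact discounted optimization uncomputable. Under the stated assumptions, it also makes the cost of approximation essentially exponential in $1/\varepsilon$. Open questions include the sharp dependence of the regret on $d$ and $T$, and the smallest plant dimension for which Theorem III.2 holds.

## References

[1] A. A. Al Makdah, O. Kosut, L. Sankar, S. Zou. Linear dynamics meets linear MDPs: Closed-form optimal policies via reinforcement learning. arXiv:2508.17185, 2025.

[2] H. A. Simon. Dynamic programming under uncertainty with a quadratic criterion function. *Econometrica*, 1956.

[3] H. Liang, J. Cheng, S. R. Sinclair, Y. Du. Is pure exploitation sufficient in exogenous MDPs with linear function approximation? arXiv:2601.20694, 2026.

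[4] D. Maran, D. Salaorni, M. Restelli. Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862, 2026.

[5] C. Jin, Z. Yang, Z. Wang, M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

[6] J. He, H. Zhao, D. Zhou, Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*, 2023.

[7] A. Agarwal, M. Henaff, S. Kakade, W. Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. *NeurIPS*, 2020.

[8] A. Zanette, K. Dong, J. N. Lee, E. Brunskill. Design of experiments for stochastic contextual linear bandits. *NeurIPS*, 2021.

[9] A. Kayal, S. Vakili, L. Toni, A. Bernacchia. Near-optimal sample complexity in reward-free kernel-based reinforcement learning. *AISTATS*, 2025.

[10] M. Kearns, Y. Mansour, A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.

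[11] V. D. Blondel, J. N. Tsitsiklis. A survey of computational complexity results in systems and control. *Automatica*, 2000.

[12] O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 2003.

[13] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, J. Worrell. On the decidability of reachability in linear time-invariant systems. *HSCC*, 2019.

[14] M. Minsky. *Computation: Finite and Infinite Machines*, Chapter 14. Prentice-Hall, 1967.

[15] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[16] S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC*, 2015.

[17] N. Golowich, A. Moitra, D. Rohatgi. Planning and learning in partially observable systems via filter stability. *STOC*, 2023.

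[18] S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.

[19] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[20] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.

[21] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[22] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[23] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 2007.

## Appendix A. Proof of Theorem III.1

The Riccati recursion gives
$$c(x_t,0,u_t)+x_{t+1}^{\mathsf T}G_{t+1}x_{t+1}=x_t^{\mathsf T}G_tx_t+\|v_t\|_{S_t}^2.$$
The remaining part of $c(x_t,s_t,u_t)$ is $s_t^{\mathsf T}Ms_t+2s_t^{\mathsf T}(X_tx_t+Hv_t)$. Sum over $t$ and substitute
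$$x_t=\varphi(t,0)x_0+\sum_{i<t}\varphi(t,i+1)Bv_i.\tag{8}$$
This proves (3).

If some $v_i$ is not square integrable, both the expected cost and (4) are infinite. Otherwise, the terms of (3) containing $v_i$ have conditional expectation, given $\mathcal F_i$,
$$\|v_i\|_{S_i}^2-2v_i^{\mathsf T}S_i(K_{i,s}s_i+z_i^\sigma).$$
The law of the environment depends only on $\sigma$. Completing the square proves (4). ∎

## Appendix B. Proof of Theorem III.2

Notation introduced here is local to this appendix. Throughout, $\gamma=1/2$.

### B.1. A scalar block

For an integer $\alpha\ge2$, put $\lambda=\gamma^{\alpha-1}$ and $\nu=\gamma/(1-\gamma\lambda^2)\in[1/2,1]$. A *block of exponent $\alpha$* has dynamics $x_{t+1}=\lambda x_t+u_t$ and stage cost
$$x_t^2+u_t^2-\gamma(\lambda x_t+u_t)^2+2f_tx_t+2h_tu_t,\qquad h_t=-\lambda(\nu f_t+e_t),$$
where $e,f$ are bounded signals. Its quadratic part is positive definite, since $\gamma(1+\lambda^2)<1$.

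**Lemma B.1.** Let $\eta=\sum_{t\ge0}\gamma^{\alpha t}f_t$. The minimum discounted cost of the block is attained, and equals
$$x_0^2+2x_0\eta+\nu\eta^2+2\sum_{t<j}e_tf_j\gamma^{\alpha j-(\alpha-1)t}-\sum_t\gamma^t(\nu f_t^2+h_t^2).\tag{9}$$

*Proof.* A finite cost requires $\sum_t\gamma^t(x_t^2+u_t^2)<\infty$. This justifies telescoping and exchanging sums. Let $\eta_t=\sum_{j\ge t}(\gamma\lambda)^{j-t}f_j$, so that $\eta_0=\eta$. The cost equals
$$x_0^2+2x_0\eta+\sum_t\gamma^t\big(u_t^2+2u_t(h_t+\gamma\eta_{t+1})\big).$$
It is minimized by the bounded input $u_t=-(h_t+\gamma\eta_{t+1})$. From $\eta_t=f_t+\gamma\lambda\eta_{t+1}$ we obtain
$$-(h_t+\gamma\eta_{t+1})^2=\nu\eta_t^2-\gamma\nu\eta_{t+1}^2+2\gamma\lambda e_t\eta_{t+1}-\nu f_t^2-h_t^2 .$$
Multiply by $\gamma^t$ and sum. ∎

### B.2. The environment

Let $(\psi_l)_{l\ge0}$ be a standard enumeration of the partial computable functions. By Minsky's theorem [14], there is a fixed two-counter machine with the following property. Started with counters $(2^l,0)$, it halts with output $b\in\{0,1\}$ exactly when $\psi_l(l)=b$. Each instruction increments a counter, tests a counter and decrements it if positive, or halts with an output.

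The actions are $0$ and $1$. The first action $a_0$ is stored as a *guess*. For $t\ge1$, choosing $a_t=1$ *marks* time $t+1$. Let $\tau_1<\tau_2<\cdots$ be the marked times. If there is no next mark, its time is taken to be $\infty$.

The environment assigns a type $k_i\in\{1,\dots,5\}$ to each mark. At the first mark it executes the machine's first instruction. At time $t$, it regards counter 1 as positive when $3\mid t$, and counter 2 as positive when $5\mid t$. It selects a word from the table below and assigns its letters to the current and following marks. At the first mark after the word is exhausted, it executes the next instruction.

| Outcome of the instruction | Word | Product of the ratios $(k+1)/k$ |
|---|---|---|
| Increment counter 1 | 1, 2 | $3$ |
| Increment counter 2 | 1, 1, 4 | $5$ |
| Decrement counter 1 | 3 | $4/3$ |
| Decrement counter 2 | 5, 3 | $8/5$ |
| Tested counter is zero, or machine has halted | 1 | $2$ |

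This needs only finitely many states. It suffices to store the guess, $t\bmod15$, the current instruction and position in its word, the last two types, and a few flags, including whether $t$ is marked and whether it is the first mark.

Let $N=3^{2^l}$. The *faithful* marking is defined by
$$\tau_1=N,\qquad \tau_{i+1}=\frac{k_i+1}{k_i}\,\tau_i .$$
By induction using the table, all these times are integers. Each instruction begins at a time $2^j3^{c_1}5^{c_2}$, where $(c_1,c_2)$ are the machine's counters. So the faithful marking simulates the machine on $(2^l,0)$.

### B.3. The plant and the cost

Put $w_k=60/(59(k+1))$. The plant consists of the following twelve blocks, with $k=1,\dots,5$. Signals vanish except where specified.

| Block | Exponent | Initial state | Signals |
|---|---|---|---|
| $\mathsf I$ | $30$ | $-\nu\gamma^{30N}$ | $f=1$ at $\tau_1$ |
| $\mathsf A$ | $60$ | $1/2$ | $f=1-w_{k_i}$ at each $\tau_i$ |
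| $\mathsf B_k$ | $60k/(k+1)$ | $-1/2$ | $f=1$ at $\tau_{i+1}$ when $k_i=k$ |
| $\mathsf C_k$ | $59k$ | $0$ | $f=w_k$ at $\tau_{i+1}$ when $k_i=k$; $e=1/2$ at every mark |

All exponents are integers, and $\nu$ always denotes the constant of the block concerned. Only the initial state of block $\mathsf I$ depends on $l$. Call the resulting rational initial vector $x^{(l)}$.

The signals are functions of the environment's state. Represent that state by a vector $s$ containing the twelve pairs $(f,h)$ and a distinct rational label. Let $c$ be the sum of the block costs plus $M_0\|s\|^2$, with an integer $M_0$ large enough that $P\succ0$. Define
$$g=g_0-M_0\|s\|^2+\sum_{\text{blocks}}(\nu f^2+h^2)+\mathbf 1\{\text{halted with an output different from the guess}\},$$
with an integer $g_0$ large enough that $g\ge0$. This cancels both $M_0\|s\|^2$ and the last sum in (9).

After minimizing over the inputs, the cost is a uniformly convergent series of continuous functions of the action sequence. It therefore attains its minimum on the compact space $\{0,1\}^{\mathbb N}$, for every $x_0$.

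### B.4. The faithful marking is the unique optimum

Start from $x^{(l)}$. Let $\Phi$ be the cost minimized over the inputs, with the indicator in $g$ left out. It depends only on the marking.

**Lemma B.2.** The faithful marking is the unique minimizer of $\Phi$.

*Proof.* By (9), up to a constant independent of the marking,
$$\Phi=\Psi_0+\sum_{i\ge1}\Psi_i+\sum_{j\ge1}\Xi_j,$$
where the sums run over the existing marks and the terms are as follows.

Block $\mathsf I$ contributes $\Psi_0=\nu(\gamma^{30\tau_1}-\gamma^{30N})^2$. With $k=k_i$ and $w=w_k$, the terms $2x_0\eta$ of the other blocks and the pair terms of consecutive marks contribute
$$\Psi_i=(1-w)\gamma^{60\tau_i}-\gamma^{60k\tau_{i+1}/(k+1)}+w\gamma^{59k\tau_{i+1}-(59k-1)\tau_i}.$$
There remain the expanded squares $\nu\eta^2$ of the eleven blocks other than $\mathsf I$, and the pair terms of nonconsecutive marks. Let $\Xi_j$ collect those whose latest mark is $\tau_j$. All signals $e,f$ are nonnegative, so $\Xi_j\ge0$. Also, $\Xi_j$ depends only on $\tau_1,\dots,\tau_j$.

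*Cost of a wrong ratio.* Let $E=k\tau_{i+1}-(k+1)\tau_i\in\mathbb Z\cup\{\infty\}$ and $y=\gamma^{59E}$. Then
$$\Psi_i=\gamma^{60\tau_i}\,(1-w-y^w+wy).$$
Note that $1/6<w\le30/59$. There are three cases.

- If $E=0$, the bracket is zero.
- If $E\ge1$, then $y^w\le2^{-10}$, so the bracket exceeds $1/4$.
- If $E\le-1$, then $y^{w-1}\le2^{-29}<w$, so the bracket exceeds $1-w>1/4$.

Likewise, $\Psi_0=0$ when $\tau_1=N$, and $\Psi_0\ge\gamma^{60N}/4$ otherwise. Set $\tau_0=N$. For every $i\ge0$, we conclude that $\Psi_i=0$ if $\tau_{i+1}$ obeys the faithful rule, and that otherwise
$$\Psi_i\ge\gamma^{60\tau_i}/4.\tag{10}$$

*Remainders of the faithful marking.* For this marking,
$$\sum_{j>i}\gamma^{60\tau_{j-1}}\le3\gamma^{60\tau_i}\qquad(i\ge0).$$
In each of the eleven blocks, mark $j$ contributes at most $\gamma^{60\tau_{j-1}}$ to $\eta$. Hence $\eta\le3\gamma^{60N}$, and the squares contribute at most $66\gamma^{60N}\gamma^{60\tau_{j-1}}$ to $\Xi_j$. With $k=k_{j-1}$, the nonconsecutive pairs contribute
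$$w_k\gamma^{60\tau_{j-1}}\sum_{1\le i\le j-2}\gamma^{(59k-1)(\tau_{j-1}-\tau_i)}\le2^{-57}\gamma^{60\tau_{j-1}}.$$
Thus $\Xi_j\le2^{-50}\gamma^{60\tau_{j-1}}$, and
$$\sum_{j>i}\Xi_j<\gamma^{60\tau_i}/4\qquad(i\ge0).\tag{11}$$

Now take any other marking, and suppose it first differs from the faithful one at $\tau_{i+1}$. The two share $\Xi_1,\dots,\Xi_i$. Beyond these shared terms, the other marking pays at least (10), since all its terms are nonnegative. The faithful marking pays only (11). ∎

### B.5. Conclusion

Suppose $\psi_l(l)=b\in\{0,1\}$. Guessing $b$ and marking faithfully costs $\min\Phi$. With the other guess, the faithful marking pays the indicator in $g$, and every other marking has larger $\Phi$. So $b$ is the only optimal first action at $x^{(l)}$.

Suppose an algorithm always returned an optimal first action $\chi(l)$ at $x^{(l)}$. Then $1-\chi$ would be a total computable function, say $\psi_{l_0}$. This gives $\chi(l_0)=\psi_{l_0}(l_0)=1-\chi(l_0)$, a contradiction.

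Finally, the points $x^{(l)}$ form a strictly monotone sequence on a line, and each output $b$ occurs for infinitely many $l$. Any choice of optimal first actions therefore alternates infinitely often along this line. A semialgebraic subset of a line is a finite union of points and intervals, so no such choice is semialgebraic. ∎

## Appendix C. Proofs of Theorem III.3 and Corollary III.4

Every policy played has $\|z_t\|\le\bar z$, and hence $\|v_t\|\le\kappa^2+\bar z$. The stability bound follows from (8).

For the regret, fix an action rule $\sigma$ with $J(\sigma)\le J^*+1/L$. For the analysis, let the rounds continue beyond the episode budget. In C.1–C.3 we consider one round and condition on all earlier rounds. The transitions in its $2T$ datasets are then independent, because they come from different episodes of fixed policies.

### C.1. Two estimation bounds

Fix $(s,a)$ and write $\phi=\phi(s,a)$ and $\alpha_j=\phi^{\mathsf T}\Lambda_t^{-1}\phi^j$. Then $\|\alpha\|\le\|\phi\|_{\Lambda_t^{-1}}$, and
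$$(\widehat{\mathbb P}_t-\mathbb P_t)f(s,a)=\sum_j\alpha_j\big(f(s_+^j)-\mathbb P_tf(s^j,a^j)\big)-\lambda\phi^{\mathsf T}\Lambda_t^{-1}\!\int f\,d\mu_t.\tag{12}$$
The last term has magnitude at most $\sqrt{\lambda d}\,\|f\|_\infty\|\phi\|_{\Lambda_t^{-1}}$.

The function $\widehat V_{t+1}$ is bounded by $\bar V_{t+1}$ and does not depend on $\mathcal D_t$. Condition on the other datasets and on the pairs $(s^j,a^j)$ of $\mathcal D_t$. For each fixed $(o_t,a,z)$, Hoeffding's inequality gives, with probability at least $1-\delta$,
$$|(\widehat{\mathbb P}_t-\mathbb P_t)\widehat V_{t+1}|\le\bar V_0\beta\|\phi\|_{\Lambda_t^{-1}}.\tag{13}$$

Let $\mathcal H_t$ be the convex hull of $0$ and the successor states in $\mathcal D_t'$. Define
$$\bar s_t(s,a)=\mathbb E[s_{t+1}\mid s,a],\qquad \mathsf d_t(s,a)=\operatorname{dist}\big(\bar s_t(s,a),\Pi_t\mathcal H_t\big)\le1 .$$

**Lemma C.1.** For each fixed $(s,a)$, with probability at least $1-\delta$,
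$$\mathsf d_t(s,a)\le\tfrac12\beta\|\phi\|_{(\Lambda_t')^{-1}}.\tag{14}$$

*Proof.* Consider the functions $f_{\theta,c}(y)=(\theta^{\mathsf T}y-c)_+$ with $\|\theta\|\le1$ and $c\in[0,1]$. On $\mathcal S$ they take values in $[0,1]$. Apply (12) to $\mathcal D_t'$, conditionally on its pairs $(s^j,a^j)$.

Let $\epsilon_j$ be independent random signs. By symmetrization and contraction [21], the expected supremum of the sum in (12), or of its negative, is at most
$$2\,\mathbb E\sup_{\theta,c}\sum_j\epsilon_j|\alpha_j|(\theta^{\mathsf T}s_+^j-c)\le4\|\alpha\|.$$
Changing $s_+^j$ changes either supremum by at most $|\alpha_j|$. The bounded differences inequality [21] therefore gives, with probability at least $1-\delta$,
$$\sup_{\theta,c}|(\widehat{\mathbb P}_t'-\mathbb P_t)f_{\theta,c}(s,a)|\le e:=\tfrac16\beta\|\phi\|_{(\Lambda_t')^{-1}}.$$

Given $\theta$, choose $c=\max_{y\in\mathcal H_t}\theta^{\mathsf T}y$. Then $f_{\theta,c}$ vanishes on the sample, so
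$$\theta^{\mathsf T}\bar s_t-c\le\mathbb P_tf_{\theta,c}\le e.$$
Maximizing over $\theta$ gives $\operatorname{dist}(\bar s_t,\mathcal H_t)\le e$.

Next, $\theta^{\mathsf T}y=f_{\theta,0}(y)-f_{-\theta,0}(y)$, so $\|\bar s_t-\sum_j\alpha_js_+^j\|\le2e$. This sum lies in the range of $\Pi_t$, and hence $\|\bar s_t-\Pi_t\bar s_t\|\le2e$. Since $\Pi_t$ is nonexpansive, $\mathsf d_t\le3e$. ∎

### C.2. Good rounds

Let $\Sigma_t=\lambda I+\sum_{j<r}n_j\mathbb E_{\pi_j}[\phi_t\phi_t^{\mathsf T}]$, where $\phi_t=\phi(s_t,a_t)$. Let $\bar\xi=\mathbb E_{\pi_r}\xi$. A *menu policy* is any policy with $z_t\in\mathcal Z_t$ for all $t$. Expectations under a policy refer to a new episode, with the data held fixed.

Call the round *good* if the following hold.

- **(a)** For every $t$, both $\Lambda_t$ and $\Lambda_t'$ lie between $\frac12\Sigma_t$ and $\frac32\Sigma_t$.
- **(b)** Under every menu policy, the expected number of stages violating (13) is at most $1/L$. Under $\sigma$, the same holds for (14).
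- **(c)** We have $n_r\bar\xi\le3\iota$. If $n_r<L$, we also have $n_r\bar\xi\ge\iota/2$.

For (a), we use the matrix Chernoff bound [22, Theorem 1.1]. It implies that a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $1/\lambda$ and with total mean $I$, has spectrum in $[1/2,3/2]$ except with probability $2de^{-\lambda/10}$. Apply this to $\Sigma_t^{-1/2}\Lambda_t\Sigma_t^{-1/2}$, splitting $\lambda I$ into $\lambda$ copies of $I$, and likewise to $\Lambda'_t$.

For (b), consider the policy that chooses uniformly from $\mathcal A\times\mathcal Z_t$. Its trajectory law depends on the data only through the menus. By Fubini's theorem, its expected number of violations of (13), averaged over the data, is at most $T\delta$. The trajectory law of every menu policy has density at most $(|\mathcal A|Z)^T$ with respect to this law. The law under $\sigma$ is independent of the data, so the corresponding average for (14) is also at most $T\delta$. By Markov's inequality, (b) fails with probability at most $2TL(2dTL)^{-10}$.

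For (c), the scores are i.i.d. given the datasets, and lie in $[0,1]$ because $\lambda\ge T$. If $\bar\xi=0$, then $n_r=L$ almost surely. Otherwise, apply the scalar Chernoff bounds to the first $\lceil2\iota/\bar\xi\rceil$ scores and to the first $\lfloor\iota/(2\bar\xi)\rfloor$ scores. They show that (c) fails with probability at most $2e^{-\iota/6}$.

A round thus fails to be good with probability at most $8dTL(2dTL)^{-10}$. Put
$$\bar r=1+\lfloor dT\log_2(1+L)\rfloor\le2dTL.$$
With probability at least $1-1/L$, the first $\bar r$ rounds are all good.

### C.3. The policy produced by a good round

**Lemma C.2.** In a good round,
$$J(\pi_r)-J^*\le3\bar V_0\beta\sqrt{3T\iota/n_r}+CT(\varepsilon+1/L).$$

*Proof.* We first approximate $z^\sigma$ from the menus. Write a point in the convex hull of the atoms as the mean of a random atom. The average of $\lceil1/\varepsilon\rceil$ independent copies has mean squared error at most $\bar z^2\varepsilon$, which is Maurey's argument. After the greedy selection, every point of the hull is therefore within $2\bar z\sqrt\varepsilon$ of $\mathcal Z_i$.

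Since $\sum_j\omega_j\le1$, this hull contains the set $\sum_{i\le t<\min\{i+k,T\}}\Theta_{i,t+1}\Pi_t\mathcal H_t$. For $t\ge i$, convexity of the distance gives
$$\operatorname{dist}\big(\mathbb E_\sigma[s_{t+1}\mid\mathcal F_i],\Pi_t\mathcal H_t\big)\le\mathbb E_\sigma[\mathsf d_t\mid\mathcal F_i].$$
By (6), the terms of $z_i^\sigma$ beyond lag $k$ have total norm at most $\bar z\rho^k\le\bar z\varepsilon$. Hence
$$\operatorname{dist}(z_i^\sigma,\mathcal Z_i)\le3\bar z\sqrt\varepsilon+\bar z\sum_{i\le t<T}\omega_{t+1-i}\,\mathbb E_\sigma[\mathsf d_t\mid\mathcal F_i].$$
The last sum is at most $1$, so it is at least its own square.

Let $\pi^\circ$ follow $\sigma$ and use the menu point nearest to $z_i^\sigma$. Squaring, summing over $i$, and applying (4) gives
$$J(\pi^\circ)\le J(\sigma)+9C_0T\varepsilon+C_0\,\mathbb E_\sigma\sum_t\mathsf d_t.$$
By (a), $\Lambda_t'\succeq\Lambda_t/3$, so (14) implies $\mathsf d_t\le b_t$. Together with (b), this yields
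$$J(\pi^\circ)\le J^*+C_0\,\mathbb E_\sigma\sum_tb_t+CT(\varepsilon+1/L).\tag{15}$$

Now define $\Delta_t=\tilde c_t+\mathbb P_t\widehat V_{t+1}-\widehat Q_t$. We always have $|\Delta_t|\le3\bar V_0$. Where (13) holds, (7) gives
$$C_0b_t\le\Delta_t\le3\bar V_0b_t.$$
For any menu policy $\pi$, telescoping gives
$$\mathbb E_\pi\sum_{t\le T}\tilde c_t=\mathbb E\widehat V_0+\mathbb E_\pi\sum_{t<T}(\widehat Q_t-\widehat V_t)+\mathbb E_\pi\sum_{t<T}\Delta_t.$$
The middle term is nonnegative, and it vanishes for $\pi_r$. Subtract the identities for $\pi_r$ and $\pi^\circ$, and use (b) and the truncation bound:
$$J(\pi_r)-J(\pi^\circ)\le3\bar V_0\,\mathbb E_{\pi_r}\sum_tb_t-C_0\,\mathbb E_\sigma\sum_tb_t+CT(\varepsilon+1/L).$$
Adding (15) cancels the expectation under $\sigma$. Finally, $\mathbb E_{\pi_r}\sum_tb_t\le\beta\sqrt{T\bar\xi}$ by Cauchy–Schwarz, and (c) completes the proof. ∎

### C.4. Summing over the rounds

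Suppose the first $\bar r$ rounds are good. Recall that $\det(I+Y)\ge1+\operatorname{tr}Y$ for $Y\succeq0$. By (a) and (c), a round with $n_r<L$ multiplies $\prod_t\det\Sigma_t$ by at least
$$1+n_r\sum_t\mathbb E_{\pi_r}\|\phi_t\|_{\Sigma_t^{-1}}^2\ge1+n_r\bar\xi/2\ge2.$$
While fewer than $L$ episodes have been played, this product is at most $(1+L)^{dT}$ times its initial value. So the budget is exhausted within $\bar r$ rounds.

Let $N_r$ be the number of times $\pi_r$ is played within the budget, including replays. Then $N_r\le2T\bar rn_r$ and $\sum_rN_r=L$. Lemma C.2 and Cauchy–Schwarz give
$$\sum_rN_r\big(J(\pi_r)-J^*\big)\le8\bar V_0\beta T\bar r\sqrt{\iota L}+CT(\varepsilon L+1).$$
By (3), every menu policy has $J(\pi)-J^*\le CT$. The event that some round is not good therefore contributes at most $CT$ to the expectation. Since $\bar V_0=O(T)$, $\beta=\widetilde O(\sqrt{dT})$ and $\bar r=\widetilde O(dT)$, the regret bound follows.

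### C.5. Operation count

Within the budget, each stage has at most $L+1$ atoms. Building the menus takes $L^{O(1/\varepsilon)}$ operations, up to polynomial factors.

To select an action, evaluate (7) recursively and store the computed values. In each memory that occurs, every environment state comes from the current episode or from a dataset, and every feedforward comes from a menu. There are thus at most
$$(L+1)^{k+1}(L+1)^{k\lceil1/\varepsilon\rceil}$$
memories per stage. Each requires at most $|\mathcal A|(L+1)^{\lceil1/\varepsilon\rceil}$ sums of at most $L$ terms. Since $k=O(\log\varepsilon^{-1})$, the stated count follows. ∎

### C.6. Proof of Corollary III.4

Take $\varepsilon=1/L$, and use the grid $(\varepsilon/n)\mathbb Z^n$ with rounding toward zero.

By the definition of $\Theta$, we have $z_i^\sigma=-S_i^{-1}B^{\mathsf T}\zeta$ for some $\zeta\in\mathbb R^n$ with $\|\zeta\|\le2\kappa^3/(1-\rho)$. Let $\mathcal Z_i$ be the image under $-S_i^{-1}B^{\mathsf T}$ of the grid points in this ball. Its elements have norm at most $\bar z$, and its size is at most $Z=(Cn/\varepsilon)^n$. Use this $Z$ in the definitions of $\delta$ and $\beta$. Inequality (15) now follows directly from (4).

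Replace the memory by $(\hat x_t,s_t)$. Here $\hat x_0$ is the rounding of $x_0$, and $\hat x_{t+1}$ is the rounding of $(A+BK_{t,x})\hat x_t+Bv_t$. Assumption II.3 gives $\|\hat x_t-x_t\|\le C\varepsilon$. Therefore the costs
$$\tilde c_t=\|v_t\|_{S_t}^2+2s_t^{\mathsf T}(X_t\hat x_t+Hv_t)+s_t^{\mathsf T}Ms_t+g(s_t,a_t),$$
with $g$ omitted at $t=T$, are bounded and approximate the sum in (3) within $CT\varepsilon$.

The regret proof applies unchanged, with $\beta=\widetilde O\big(\sqrt{T(d+n\log(2n))}\big)$. The recursion visits at most $(Cn/\varepsilon)^n(L+1)$ memories per stage, which gives the operation count. ∎

## Appendix D. Proof of Theorem III.5

We use Dinur's theorem [23] in the following form. There is a constant $q$ such that a 3SAT formula with $\mathsf m$ clauses can be converted in polynomial time into $Q\le\mathsf m\,\mathrm{polylog}\,\mathsf m$ tests, where $Q$ is a power of two. Each test reads $q$ distinct positions of a string of signs. If the formula is satisfiable, some string passes all tests. Otherwise, every string fails at least half of them.

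Discard unread positions, so that the string has length $m\le qQ$. We may assume that every test accepts some assignment of its positions, since otherwise the formula is unsatisfiable.

*The instance.* Write $x=(x',x'')\in\mathbb R^{2m}$ and $s=(y,\text{label})\in\mathbb R^{m+1}$. Set $x_0=0$, $s_0=0$, $g=0$, and
$$x'_{t+1}=u_t,\qquad x''_{t+1}=x'_t,\qquad c=\|x''-y\|^2+\|u\|^2.$$
Here $K_{t,x}=0$, $\|G_t\|\le1$, $\|A\|=1$, $A^2=0$ and $\|P\|=2$. Assumption II.3 thus holds with $\kappa=2$ and $\rho=1/2$.

The state $s_1=(0,j/Q)$ reveals a uniformly random test $j$. The action $a_1\in\{-1,1\}^q$ assigns signs, which we call *votes*, to the positions of that test. If the test rejects this assignment, the environment substitutes a fixed accepted one. Then $s_2=(y_2,0)$, where $y_2$ holds the votes divided by $q$ in those positions and is zero elsewhere.

*The gap.* An episode costs $\|u_0\|^2+\|u_1\|^2+\|u_0-y_2\|^2$, and $\|y_2\|^2=1/q$. Minimizing over the inputs gives
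$$J(\sigma)=\frac1q-\frac12\|\mathbb E_\sigma y_2\|^2.$$
Across all tests, suppose that $\sigma$ casts $n_i^+$ positive and $n_i^-$ negative votes at position $i$. The sum $n_i^++n_i^-$ does not depend on $\sigma$. Therefore
$$J(\sigma)=J_0+\frac2{q^2Q^2}\sum_in_i^+n_i^-,\qquad J_0=\frac1q-\frac1{2q^2Q^2}\sum_i(n_i^++n_i^-)^2.$$

If the formula is satisfiable, voting according to an accepted string gives $J^*=J_0$. If it is not, the string of majority votes, with ties broken arbitrarily, fails at least $Q/2$ tests. Each failed test casts a vote against that string. Hence
$$\sum_in_i^+n_i^-\ge\sum_i\min(n_i^+,n_i^-)\ge Q/2,$$
and every action rule satisfies $J(\sigma)\ge J_0+\Delta$, where $\Delta=1/(q^2Q)$.

*From a learner to a satisfiability test.* Suppose a learner achieves $\mathcal R(L)\le\Delta L/4$. Simulate it up to a uniformly chosen episode. Keeping its random bits fixed, try all $Q$ values of $s_1$ to tabulate its action rule $\sigma$ in that episode. Compute $J(\sigma)$, and accept if $J(\sigma)<J_0+\Delta$.

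An unsatisfiable formula is never accepted. For a satisfiable formula, (4) gives $\mathbb E[J(\sigma)-J_0]\le\Delta/4$. By Markov's inequality, it is accepted with probability at least $3/4$.

The instance has size $N=\mathrm{poly}(\mathsf m)$, and $1/\Delta\le\mathsf m\,\mathrm{polylog}\,\mathsf m$. A learner as in part 1 reaches the required regret with $L=\mathrm{poly}(\mathsf m)$, which would put 3SAT in RP. A learner as in part 2, run with $\varepsilon=\Delta/4$, would decide 3SAT in time $\exp(\mathsf m^\alpha\,\mathrm{polylog}\,\mathsf m)=2^{o(\mathsf m)}$. ∎
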